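# Masked Search: The Gap to the Counting Bound in Adaptive Semiquantitative Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study worst-case adaptive identification of at most $d$ infected individuals among $n$, when a test reports an integer-weighted count that saturates at $m$. Put $q=m+1=2^\beta$. The bound of Gabrys et al. exceeds the counting bound by order $d(1+\log\beta)/\beta$ tests. For large powers of two $q$ and $d\ge q^3$, we reduce this excess to $dq^{-c}$ for every $n$, where $c>0$ is an absolute constant. Under the same assumptions, the optimal excess is $dq^{-1+o(1)}$ whenever $q^\epsilon\le n/d\le q^{1-\epsilon}$ for a fixed $\epsilon>0$. In particular, the counting bound is unattainable in this range. For every fixed $m\ge2$, we also show that the excess is $o(d)$ as $d$ and $n/d$ tend to infinity.

**Index Terms:** Adaptive group testing, semiquantitative group testing, counting bound.

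## I. Introduction

A quantitative PCR experiment indicates how much viral material a pool contains. **Semiquantitative group testing (SQGT)** uses this information to save tests. We work in the adaptive saturation model (ASQGT) of Gabrys, Pattabiraman, Rana, Ribeiro, Cheraghchi, Guruswami and Milenkovic [1].

The infection pattern is a vector $x\in\{0,1\}^n$ of weight $|x|\le d$. A test takes $w_i\in\mathbb Z_{\ge0}$ samples from individual $i$. Its *load* is $w\cdot x$ and its outcome is $\min(m,w\cdot x)$. Write $q=m+1$ and $\beta=\log q$, with binary logarithms. Let $T$ be the least worst-case number of tests of a deterministic adaptive scheme that always recovers $x$. The counting bound and the *excess* are

$$L=\log_q\sum_{i\le d}\binom ni,\qquad E=T-L\ge0 .$$

The main worst-case result of [1, Thm. 12] is

$$T\le \frac d\beta(\alpha+3+\log\beta)+\frac\delta\beta. \tag{1}$$

Here $n-d=2^\alpha(d+\delta)+\Delta$ with $\delta<d$ and $\Delta<2^\alpha$, and $\beta$ is an integer dividing $d$ and $\delta$. The right side exceeds $L$ by order $d(1+\log\beta)/\beta$. Whether fewer tests suffice was left open. We answer this question in two regimes.

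For **many thresholds**, fix $0<\epsilon<1/2$, let $q$ be a sufficiently large power of two, and let $d\ge q^3$. We prove the following.

1. If $3\le n/d\le q^{1-\epsilon}$, then $E\ge c_\epsilon d/(q\beta^2)$ (Theorem 2).
2. If $n/d\ge q^\epsilon$, then $E\le dq^{-1+\epsilon}$ (Theorem 8).
3. For every $n\ge d$, we have $E\le dq^{-c}$ with an absolute constant $c>0$ (Theorem 12).

Thus the excess per infected individual decays exponentially in $\beta$. The first two results determine the exponent:

$$T=L+d\,q^{-1+o(1)}\qquad\text{for } q^\epsilon\le n/d\le q^{1-\epsilon}.$$

For **a fixed number of thresholds** $m\ge2$, Theorem 14 gives

$$T=\frac d\beta\Big(\log\frac nd+\log \mathrm e+o(1)\Big)\qquad\text{as } d\to\infty,\ n/d\to\infty .$$

In this limit, (1) has at least $2.9+\log\beta$ in place of the optimal constant $\log\mathrm e\approx1.44$.

We count only tests, and make no claim about running time or the number of rounds. The upper bounds extend to thresholds spaced $\tau$ apart by replicating samples [1, Claim 3]. The lower bound is for unit spacing.

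Section II reviews earlier work. Section III proves the lower bound, and Section IV introduces masked search. Sections V, VI and VII give the three schemes. Section VIII lists open problems.

## II. Background

### A. Binary group testing

For $m=1$, Hwang's generalized splitting [2] has excess $O(d)$. When exactly $d$ individuals are infected and $n/d\ge38$, Allemann [3] reduced this to $0.187d+O(\log d)$. Aldridge [4] studied the rates of splitting schemes at constant prevalence. These schemes gain at most one bit per test.

### B. Semiquantitative group testing

The saturation model goes back to D'yachkov and Rykov [5], and general SQGT to Emad and Milenkovic [6]. Later work treats two-round and nonadaptive schemes [7], and nonadaptive schemes with binary weights [8]. Those bounds are not sharp in the leading constant. To our knowledge, (1) is the best previous bound on the excess for the regimes considered here.

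### C. Tools taken from earlier work

Reading the position of a lone infected individual, and packing several counts into one test in mixed radix, are ideas of [1]. Obtaining uniform digits by conditioning on counts follows von Neumann and Elias [9]. We also use pairwise independent hashing [10], the Hamming-ball analysis of sparse hashing [11], and the halving algorithm [12]. Cyclotomic factorization is a classical source of smooth numbers; see [13].

Throughout, $[[k]]=\{0,\dots,k-1\}$ and $h$ is the binary entropy function. The *count* of a group is its number of infected members. Groups may be padded with healthy dummy members.

## III. A lower bound for adaptive SQGT

A scheme near the counting bound must have nearly uniform outcomes. We show that such a test can take in only about one previously untested infected individual on average.

**Lemma 1.** *Fix $0<\delta\le1/3$ and let $q$ be large. Let $X_1,\dots,X_k$ be independent Bernoulli$(p)$ variables with $p\le1/3$. Let $w_i\ge1$ be integers, and let $Z\ge0$ be an independent integer random variable. Put $V=Z+\sum w_iX_i$ and $Y=\min(m,V)$. If $\lambda=kp$ lies in $[1+\delta,10q]$, then*

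$$D:=\beta-H(Y)\ge c_\delta\frac{\lambda}{q\beta},$$

*where $H(Y)$ is the entropy of $Y$ and $c_\delta>0$ depends only on $\delta$.*

*Proof.* Relative entropy dominates squared Hellinger distance. So if an event has probability $a$ under the law of $Y$ and $a'$ under the uniform law, then $(\sqrt a-\sqrt{a'})^2\le D$.

If $\lambda\ge80\beta$, Chernoff's bound gives $\Pr[Y<\lambda/20]\le \mathrm e^{-\lambda/8}\le1/q$. The uniform probability is at least $\lambda/(20q)$, so $D\ge\lambda/(80q)$.

It remains to prove $D\ge\xi^2/q$ for some small $\xi=\xi(\delta)>0$. Suppose this fails. For $j\ge0$, put $\Psi(j)=q\Pr[V\ge m-j]$ and $B(j)=1+\min(j,m)$. Then

$$|\Psi(j)-B(j)|\le3\xi B(j). \tag{2}$$

For an index set $I$, let $F=\sum_{i\in I}w_iX_i$ have probability generating function $f$. Suppose $1/f(z)=\sum a_jz^j$ with $\sum|a_j|<\infty$. Since $F$ and $V-F$ are independent,

$$\sum_j a_j\Psi(j)=q\Pr[V-F\ge m]\ge0. \tag{3}$$

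We contradict (3). Call $p|I|$ the mass of $I$, and call $i$ *heavy* if $w_i\ge W:=\lceil48/\delta\rceil$.

*Case 1: the heavy indices have mass at least $\delta/2$.* Take a minimal heavy set $I$ of mass at least $\delta/2$. Then $\delta/4\le\Pr[F>0]\le1/3$, so $\rho=\Pr[F>0]/\Pr[F=0]$ lies in $[\delta/4,1/2]$.

Let $S_t$ be a sum of $t$ independent copies of $F$ conditioned on $F>0$, and let $\phi_t=\mathbb E\min(S_t,m)$. The increments of $\phi_t$ are nonnegative and nonincreasing, and $\phi_1\ge W$. Hence

$$\sum_{t\ge0}(-\rho)^t\phi_t=\frac1{1+\rho}\sum_{t\ge1}(-\rho)^t(\phi_t-\phi_{t-1})\le-\frac{\rho\phi_1}3 .$$

Expanding $1/f$ as a geometric series, (2) and (3) give

$$0\le\sum_{t\ge0}(-\rho)^t\,\mathbb E\Psi(S_t)\le1-\frac{\rho\phi_1}3+6\xi(1+\phi_1).$$

The right side is negative for $\xi\le\delta/144$.

*Case 2: otherwise.* Take a set $I$ of non-heavy indices with mass in $[1+\delta/2,2]$. For $z_0=(3/2)^{1/W}$,

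$$\sum_j|a_j|z_0^j\le(1-5p/2)^{-|I|}=O(1).$$

Also, $\sum a_j=1$ and $\sum ja_j=-\mathbb EF\le-1-\delta/2$. By (2), the sum in (3) is at most $-\delta/2+O_\delta(\xi)+o(1)$ as $q\to\infty$. This is negative for small $\xi$. ∎

**Theorem 2.** *Fix $0<\epsilon<1/2$. There is $c_\epsilon>0$ such that, if $q$ is sufficiently large, $d\ge q^3$ and $3\le n/d\le q^{1-\epsilon}$, then $E\ge c_\epsilon d/(q\beta^2)$.*

*Proof.* We may assume $E\le d/q$. Since $L\le d\log_q(\mathrm en/d)$, this gives $T\le(1-\epsilon/2)d$.

Run an optimal scheme, stopped after $T$ tests, on independent Bernoulli$(p)$ entries with $p=(d-d^{0.6})/n$. We have $\Pr[|x|\ge d]\le\exp(-d^{0.2}/3)$.

Call an individual *fresh* if it has appeared in no test so far. Modify the scheme as follows. While the next prescribed test contains more than $\lceil9q/p\rceil$ fresh individuals, *probe* that many of them with unit weights. If a probe saturates, the prescribed test would too, so skip it.

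Given the past, the fresh entries are independent Bernoulli$(p)$ variables and are independent of the other entries. A probe therefore fails to saturate with probability at most $\mathrm e^{-q}$. So the number $T'$ of tests in the modified scheme satisfies $\mathbb ET'\le(1+2\mathrm e^{-q})T$.

Let $\lambda_t\le10q$ be $p$ times the number of fresh individuals in test $t$. If $|x|<d$, every individual is eventually tested, since otherwise its status could be flipped undetected. Thus $\mathbb E\sum\lambda_t\ge(1-o(1))d$.

Take $\delta=\epsilon/8$. Tests with $\lambda_t<1+\delta$ contribute at most $(1+\delta)\mathbb ET'\le(1-\epsilon/4)d$ to this expectation. The others contribute at least $\epsilon d/8$. By Lemma 1 and the chain rule, the entropy of the transcript is at most

$$\beta\,\mathbb ET'-\frac{c_\delta\epsilon d}{8q\beta}.$$

The transcript determines $x$ when $|x|\le d$. By Fano's inequality, its entropy is at least $nh(p)-O(1)\ge\beta L-O(\beta d^{0.6})$. The theorem follows because $d^{0.6}\le dq^{-1.2}$. ∎

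## IV. Masked search

A *singleton group* is a group known to have count one. Every nonnegative integer function of the position of its infected member is a load: give each member the corresponding weight.

Our schemes postpone reading these positions. They write each position in mixed radix and keep its unknown digits in a *stock*. A *mask* of range $A$ is an integer $U\in[[A]]$ assembled from unused stock digits whose radices multiply to $A$. A *masked test* has load $H+QU$, where $H$ is another load and $Q$ is a positive integer. If saturation is excluded, the test reveals $H\bmod Q$ at once, and it reveals $U$ once $H$ is known.

**Example 3.** Let $H\in\{0,1\}$, and let $U\in[[m]]$ be the position in a singleton group. Testing $H+U$ leaves at most two possible positions, and the true one determines $H$. So learning $H$ is reduced to a question about a singleton group. The reduction costs only $\log q-\log m$ bits beyond the cost of reading $U$. □

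The *net cost* of a procedure is $\beta$ times its number of tests, minus the sum of the log-radices of the stock digits it consumes. Over a complete run,

$$\beta\cdot(\text{number of tests})=\text{net cost}+\sum_{\text{groups put in stock}}\log(\text{size}). \tag{4}$$

For $p=d/n\le1/2$, give a group of size $s$ and count $u$ the *budget*

$$b(s,u)=u\log\frac1p+(s-u)\log\frac1{1-p}.$$

Budgets are additive and nondecreasing in $u$. Standard entropy estimates give

$$\log\binom su\le s\,h(u/s)\le b(s,u),\qquad b(n,|x|)\le nh(p)\le\beta L+O(\log d). \tag{5}$$

Exceptional groups will be handled by the following lemma.

**Lemma 4.** *Let $m\ge2$, and let a group of size at most $s$ have unknown count $u\ge1$. Its infected members can be isolated in singleton groups of sizes at most $\lceil s_i\rceil$, where $q^{-8}\le s_i\le s$, using at most*

$$\tfrac9{10}\sum_{i=1}^u\log_q(s/s_i)+O(\beta u)$$

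*tests. The $i$-th group can then be read in at most $\log_qs_i+9$ tests. In particular, $u\log_qs+O(\beta u)$ tests identify all $u$ individuals.*

*Proof.* We maintain groups with a real *nominal size* $\sigma$, at most $\lceil\sigma\rceil$ members, and a known value $v=\min(m,\text{count})\ge1$. Initially $\sigma=s$.

If $v\ge2$, put $r=\lceil m/v\rceil+1\le q$. Divide the group into $r^8$ parts of nominal size $\sigma/r^8$, labeled by $[[r]]^8$. Run eight tests, weighting each member by one digit of its label. The map $j\mapsto\min(m,vj)$ is injective on $[[r]]$. So if all infected members lie in one part, the outcomes identify it. A ninth test, on the rest of the group, checks this.

If the check succeeds, pass to that part. The sum of $\log_q\sigma$ over the infected individuals drops by at least

$$8v\log_qr\ge16\log_q(1+m/2)\ge10 .$$

Otherwise, at least two parts are infected. Find one by binary search and separate it from the rest. Both new groups keep nominal size $\sigma$, and we test their counts. This takes $O(\beta)$ tests and happens at most $u-1$ times.

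Finally, a singleton group is read one $q$-ary digit per test. ∎

## V. ASQGT schemes: the sparse setting

Fix $0<\epsilon<1/2$. In this section $q$ is a large power of two, and constants may depend on $\epsilon$. Choose $r_0$ with $\varphi(r_0)/r_0<\epsilon/4$, where $\varphi$ is Euler's function. Let $\theta$ be the largest multiple of $r_0$ not exceeding $\epsilon\beta/8$. Put

$$P=2^\theta,\qquad \eta=\beta^5P^4/q .$$

### A. Masks of nearly full range

**Lemma 5.** *There is a set $\mathcal R$ of $O(1)$ integers in $[2,q^{\epsilon/3}]$ with the following property. For $1\le\Pi\le q/P$ and $Q\in\{1,P\}$, some product $A$ of $O(1)$ members of $\mathcal R$, with repetitions allowed, satisfies*

$$QA\le q-\Pi,\qquad \log\frac q{QA}=O(P^2\Pi/q).$$

*Proof.* Let $a$ be the largest multiple of $\theta$ with $2^{\beta-a}\ge\max(\Pi,P)$. Then $a\ge\theta$ and $2^{\beta-a}\le P^2\Pi$. So $A=(2^a-1)2^{\beta-a}/Q$ satisfies both estimates.

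There are $O(1)$ possible values of $A$. Its power of two splits into $O(1)$ admissible factors. Its odd part is the product of the cyclotomic values $\Phi_t(2^{a/r_0})$ over $t\mid r_0$. Each of these is at most $(2^{a/r_0}+1)^{\varphi(r_0)}\le q^{\epsilon/3}$. ∎

Thus any load $H<\Pi$ admits an unsaturated masked test of net cost $\log Q+O(P^2\Pi/q)$. In this section, a *digit* has radix in $\mathcal R$. The stock also holds ordinary bits, which are read only at the end.

### B. Reading nonuniform digits

**Lemma 6.** *Let $\xi_1,\dots,\xi_N$ be stock digits, with $N\le q^3$. Let $\mu_i$ be known distributions whose nonzero probabilities are at least $q^{-2}$, and suppose $\mu_i(\xi_i)>0$. Put*

$$I=\min\Big\{\sum_i\log\frac1{\mu_i(\xi_i)},\ \sum_i\log|\operatorname{supp}\mu_i|\Big\}.$$

*The digits can be determined with $O((I+N)/\beta)$ masks. The net cost, with no credit for the $\xi_i$ themselves, is at most $I+O(\beta^4(P^3N/q+1))$.*

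*Proof.* The integer $\lceil q\log(1/\mu_i(\xi_i))\rceil$ has $O(\beta)$ binary places, and each of them is a load. The sum of one place over all $i$ takes $\lceil N/m\rceil$ tests. In this way we learn the total $\Lambda$ of these integers.

Let $S$ consist of the vectors in the product of the supports that have this total. Each has product probability at least $2^{-\Lambda/q}$. Hence $\lambda:=\log|S|\le I+N/q$.

While $\lambda\ge\lambda_0:=100\beta^2(NP^2/q+1)$, we shrink $S$ as follows. Let $K=\lceil40\beta^2N/\lambda\rceil\le q/P^2$. Choose independent uniform indices $i_1,\dots,i_K$ and independent uniformly random functions $f_1,\dots,f_K$ with values in $[[P]]$. The sum $H=\sum_t f_t(\xi_{i_t})$ is a load smaller than $KP$.

A Hamming ball of radius $\lambda/(8\beta)$ contains at most $(qN)^{\lambda/(8\beta)}\le2^{\lambda/2}$ vectors. Two vectors at greater distance agree on all sampled indices with probability at most $q^{-5}$. If they disagree on a sampled index, they collide modulo $P$ with probability $1/P$. So the fibers $S_y$ of $H\bmod P$ satisfy

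$$\mathbb E\sum_y\Big(\frac{|S_y|}{|S|}-\frac1P\Big)^2\le2^{-\lambda/2}+q^{-5}\le q^{-4}.$$

Fix a choice that meets this bound. All its fibers have size at most $(1+1/q)|S|/P$.

A masked test with $Q=P$ finds the true fiber. It lowers $\lambda$ by at least $\theta-2/q$, at net cost $\theta+O(P^3K/q)$. We have $K=O(\beta^2N/\lambda)$, and $\sum1/\lambda=O(\beta)$ over all steps. So the total net cost of these steps is at most $I+O(\beta^3P^3N/q)$.

Once $\lambda<\lambda_0$, form the coordinatewise plurality vector of $S$. One test checks whether it is correct on any chosen set of coordinates. If it is wrong somewhere, find and read a wrong coordinate in $O(\beta)$ tests. This at least halves $S$. Hence $O(\beta\lambda_0)$ further tests determine all the $\xi_i$, and therefore all the masks. ∎

### C. Splitting many groups in parallel

Let $\psi(u)=\frac{20}{19}\log(u+1)$ if $u+1\le q^{1/20}$, and $\psi(u)=20\log(u+1)$ otherwise. For large $q$,

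$$\psi(u)=O(\sqrt u),\qquad\psi(1)\le1.06,\qquad\psi(u)\le0.84u\quad(u\ge2). \tag{6}$$

**Lemma 7.** *Suppose disjoint groups have known counts $1\le u_i<q/P$, with $q\le W:=\sum u_i\le q^3$. Cut each group in two. Let $v_i$ be the count of its first part, and let $\mu_i$ be the law of that count for a uniformly random $u_i$-subset of the group. All the $v_i$ can be found in either of two ways:*

*(a) without masks, at net cost at most $\sum\psi(u_i)+\eta W$;*

*(b) using $O(1+\sum\psi(u_i)/\beta)$ digits, at net cost at most*

$$\min\Big\{\sum_i\log\frac1{\mu_i(v_i)},\ \sum_i\psi(u_i)\Big\}+\eta W .$$

*Proof.* A *packet* of groups encodes its values $v_i$ in mixed radix as one load $H<\Pi:=\prod(u_i+1)$.

(a) Test each group with $u_i+1>q^{1/20}$ alone. Pack the others greedily so that $q^{19/20}<\Pi\le q$, except possibly in the last packet, and test each packet. The cost is at most $\sum\psi(u_i)+\beta$.

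(b) Let each group with $u_i+1>P$ be its own packet. Pack the others so that $P<\Pi\le P^2$, except possibly in the last packet. The number of packets is $N\le1+\sum\log(u_i+1)/\theta$, and $\sum\Pi\le P^2W$.

Run a masked test with $Q=1$ for each packet, at total net cost $O(P^4W/q)$. If the outcome is $y$, then $U=y-H$. It remains to read the masks.

Assign to $H$ the mixture of its product law and the uniform law on $[[\Pi]]$, with weights $1-1/q$ and $1/q$. Condition on $y-H\in[[A]]$, which only increases the remaining probabilities. This gives a law for $U$ whose nonzero probabilities are at least $q^{-2}$.

Apply Lemma 6 to the leading digits of all masks, then to their next digits with the conditional laws, and so on. There are $O(1)$ applications. By the chain rule, the first expressions defining $I$ sum to at most $\sum\log(1/\mu_i(v_i))+O(N/q)$.

For the second expressions, note that $U$ lies in an interval of $\Pi$ integers. A digit of place value $V$ has at most $\min(\text{radix},\Pi/V+2)$ possible values. So the product of the support sizes for one mask is $O(\Pi)$. The second expressions therefore sum to at most

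$$\sum\log(u_i+1)+O(N)\le\sum\psi(u_i)+O(1).$$

Since $N\le W$ and $W\ge q$, all error terms are covered by $\eta W$. Lemma 6 also gives the stated bound on digits. ∎

### D. The $(n,d)$-ASQGT scheme

Let $p=d/n\le q^{-\epsilon}$ and $k=q^2$.

> **Algorithm 1: Masked search for sparse populations**
>
> 1. ***Form parcels.*** Cut the population into consecutive *atoms* of size $\max(1,\lfloor2^{-\beta^3}/p\rfloor)$. By doubling and binary search, find the longest initial run of atoms with count below $q/P$. Call it a *parcel* and record its count. Resolve the next atom, using Lemma 4 if it has several members. Repeat on the remaining atoms, and discard parcels of count zero.
>
> 2. ***Form batches.*** Collect parcels into blocks with counts in $[k,2k]$. A *batch* consists of one block for each $R\in\mathcal R$. Resolve leftover parcels by Lemma 4. Apply Steps 3 and 4 to each batch in turn.
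>
> 3. ***Choose cells.*** In block $R$, put $R'=R$ if the stock has fewer than $k$ digits of radix $R$. Otherwise put $R'=1$. Choose $j$ so that $1/(2p)<R'2^j\le1/p$. Pad each parcel to a whole number of *cells* of size $R'2^j$.
>
> 4. ***Split.*** Starting from the parcels, split all unfinished infected groups in parallel, level by level.
>    - *Top:* a group of several cells is cut as evenly as possible between cells.
>    - *Middle:* a group of size $R'2^i$, $1\le i\le j$, with count at least two is halved.
>    - *Bottom:* a group of size $R'$ with count at least two is halved as evenly as possible. So are its infected descendants, down to single individuals.
>
>    A singleton group of size $R'2^i$, $0\le i\le j$, is finished. It adds $i$ bits to the stock, and also one digit if $R'>1$. Once at most $q$ infected individuals remain in unfinished groups, resolve those groups by Lemma 4.
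>
> 5. ***Read.*** Read the remaining bits, $\beta$ per test, and the remaining digits, one per test.

A batch is *supplied* if it starts with at least $k/2$ digits of every radix. A supplied batch uses Lemma 7(b) as long as the total of the digit bounds from that lemma stays at most $k/2$. All other levels use Lemma 7(a).

**Theorem 8.** *Fix $0<\epsilon<1/2$. If $q$ is a sufficiently large power of two, $d\ge q^3$ and $n/d\ge q^\epsilon$, then $E\le dq^{-1+\epsilon}$.*

*Proof.* **Preparation.** There are at most $dP/q+1$ parcels and $O(2^{\beta^3}d)$ atoms. By concavity of the logarithm, finding the parcels takes $O(\beta^3dP/q)$ tests.

An atom with several members and count $u$ costs at most $u\log_q(1/p)-u\beta^2+O(\beta u)$ tests, which is within its budget. A group of size $s$ and count $u<q$ satisfies $u\log s\le\log\binom su+u\beta$. So the leftover parcels exceed their budgets by $O(\beta k)$ tests. Padding adds $O(1)$ to the budget of each parcel. The stock never holds more than $3k$ digits of one radix, so Step 5 has net cost $O(\beta k)$.

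**One batch.** Let the batch have $K=O(k)$ infected individuals, $M$ cells and budget $b$. Let $\mathcal C$ be its net cost plus the log-sizes of the groups it adds to the stock. Let $X$ and $Y$ be the sums of the counts over its middle and bottom splits.

We have $j\ge\epsilon\beta/2\ge\lceil\log R'\rceil$. An individual in a bottom split has gone through $j$ middle splits. Hence $Y\le X$.

Consider a parcel with count $u$ and $M'$ cells. It has top splits only at depths $t$ with $2^t<M'$. By (6), those at depth $t$ have total $\psi$-value $O(\sqrt{2^tu})$. By Cauchy–Schwarz, all top splits of the batch have total $\psi$-value $O(\sqrt{kM})$. Their counts sum to $O(\beta k+M)$, since $u\log M'\le u\beta+M'$. So the values $W$ of all levels sum to $O(\beta k+M+X)$.

Suppose an infected individual is in a group of size $s$ when splitting ends. Then $\log s$ plus its number of middle and bottom splits is at most $\log(1/p)+1$. The only exceptions are the at most $q$ individuals left in top groups. They contribute an additional $q\log M=O(\sqrt{kM})$.

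Lemmas 4 and 7, together with (6), now give

$$\mathcal C\le K\log\frac1p-0.16X+0.06Y+O(k+\sqrt{kM})+O(\eta(\beta k+M+X)).$$

Since $b\ge K\log(1/p)+M/2-K$, there is a constant $C_1$ such that every batch satisfies

$$\mathcal C\le b-\frac{M+X}{20}+C_1k. \tag{7}$$

Suppose instead that we use the first bound of Lemma 7(b) at every level. Those terms telescope to the sum of $\log\binom su$ over the parcels, minus the same sum over the final groups. By (5), a batch whose levels all use Lemma 7(b) satisfies

$$\mathcal C\le b+O(\eta(\beta k+M+X)). \tag{8}$$

**All batches.** Call a batch *good* if $M+X\le40C_1k$, and *bad* otherwise. By (7), a bad batch has $\mathcal C\le b-C_1k$.

A good batch has $O(\beta q)$ levels and total $\psi$-value $O(k)$. Its digit bounds total $O(\beta q+k/\beta)\le k/2$. So if it is supplied, (8) applies and gives $\mathcal C\le b+O(\beta\eta k)$.

In a good batch, each block with $R'=R$ produces at least $k-X/j-q\ge k/2$ digits. Every other radix starts with at least $k$ digits and loses at most $k/2$. Thus the batch after a good batch is supplied.

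An unsupplied good batch is therefore the first batch or follows a bad batch. Its overrun is at most $C_1k$ by (7), and in the second case the bad batch pays for it.

There are at most $d/k$ batches. By (4) and (5),

$$E=O(\eta d+\beta^3dP/q+\beta q^2+\log d)=O(\eta d).$$

Since $P^4\le q^{\epsilon/2}$, this is at most $dq^{-1+\epsilon}$ for large $q$. ∎

## VI. ASQGT schemes: the dense setting

At high prevalence, singleton groups are too small to supply the digits of Lemma 5. We now use a stock of bits only, and we guess and verify count vectors.

Fix a small absolute constant $0<\gamma\le1/10$, to be chosen later. Let $q$ be a large power of two, and put $N=2^{\lfloor\gamma\beta\rfloor}$ and $G=\lceil N^{1/4}\rceil$. By Ingham's theorem [14], the interval $[y-y^{2/3},y]$ contains a prime for all large $y$. So there is a prime $P$ with

$$P(N^2+2N)\le q,\qquad PN^2\ge q(1-3/N).$$

In particular, $\log P\ge(1-3\gamma)\beta$.

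Consider nonnegative integer vectors $v$ with coordinate sum at most $N$. A *hash* is a form $H(v)=\sum w_iv_i<NP$ with $w_i\in[[P]]$. Its fibers are taken modulo $P$.

Suppose the coordinates of $v$ are loads. Then $H(v)$ can be tested directly. It can also be tested in the masked form $H(v)+PU$, where $U$ consists of $2\log N$ stock bits. This masked test has load below $q-NP$ and net cost $\log P+O(1/N)$.

### A. Guessing and verifying

**Claim 9.** *(i) Given at most $q$ sets of vectors, some hash splits each given set $S$ with $|S|\ge q^5$ into fibers of size at most $(1+1/q)|S|/P$.*

*(ii) Given at most $q^5$ vectors, $O(1)$ direct tests leave at most one of them consistent with the outcomes.*

*Proof.* Distinct vectors collide under a random hash with probability $1/P$. So the fibers $S_y$ satisfy $\mathbb E\sum_y(|S_y|-|S|/P)^2/|S|\le1$. Summing over the sets gives a hash with $|S_y|\le|S|/P+\sqrt{q|S|}$ for all of them. This proves (i).

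For (ii), some hash reduces the number of pairs of consistent vectors by a factor of at least $P$. Repeat this $O(1)$ times. ∎

**Lemma 10.** *Given $G$ loads below $NP$, a guess for each, and enough stock bits, $G+O(1)$ tests decide whether all guesses are right. If they are, the net cost is $O(\beta)$.*

*Proof.* Let $z$ be a vector of $\lfloor G\log P\rfloor\le N$ stock bits. By Claim 9, $G$ masked hashes of $z$ and $O(1)$ direct tests determine $z$ and the masks. Together these are $G\beta-O(1)$ bits.

Run this procedure, but add the $t$-th given load to the $t$-th masked test, and subtract its guess from the outcome. No test saturates. If the guesses are right, the bits are decoded correctly. So we reject the guesses if decoding is impossible.

Otherwise, pool all members of the relevant singleton groups whose positions contradict the decoded bits. This test returns zero exactly when the decoding is correct. If it is nonzero, reject the guesses. If it is zero, the earlier outcomes reveal the true loads, and we compare them with the guesses. After a rejection, the bits stay in the stock. ∎

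**Lemma 11.** *Let $v$ be a vector of loads in a known set $S$ of vectors as above. Let $\nu$ be a distribution on $S$ with all probabilities at least $2^{-N}$. With a stock of $O(\beta N)$ bits, one can find $v$ in at most $\log_P|S|+O(N^{3/4})$ tests, at net cost at most*

$$\log\frac1{\nu(v)}+O(\beta N^{3/4}).$$

*Without a stock, $\log_P|S|+O(1)$ tests suffice.*

*Proof.* The last statement follows from Claim 9. For the first, let $S^{(j)}=\{v':\nu(v')\ge P^{-j}\}$. Then $|S^{(j)}|\le P^j$, and $S^{(j)}=S$ for $j\ge N$.

While more than $q^5$ candidates survive, let $v^*$ be a most probable survivor. By averaging, there are $G$ hashes on which at most a fraction $P^{-G}$ of the other survivors agree with $v^*$. Use Lemma 10 to check whether $v$ has the same values as $v^*$ on these hashes.

- On *success*, discard the survivors that disagree.
- On *failure*, run $G^2$ masked hashes of $v$. Choose each by Claim 9(i), applied to the surviving parts of $S^{(1)},\dots,S^{(N)}$. Let $t$ count all such masked hashes so far. At most $q^5$ members of $S^{(t)}$ survive, and we reduce them to at most one by Claim 9(ii).

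When the loop ends, finish by Claim 9(ii).

Let $t'$ be $G$ times the number of successes. In every iteration but the last, the survivors shrink by a factor of at least $P/(1+1/q)$ per unit increase of $t+t'$. Hence

$$t+t'\le\log_P|S|+O(G^2)=O(N).$$

At the start of each iteration, at most one member of $S^{(t)}$ survives. If $v\in S^{(t)}$, this forces $v^*=v$, and the check succeeds. So the final value of $t$ is at most $\log_P(1/\nu(v))+G^2$.

Each failure uses $O(G)$ tests not counted in $t$. Each success uses $O(1)$ tests not counted in $t'$ and has net cost $O(\beta)$. There are $O(N/G^2)$ failures and $O(N/G)$ successes. Both bounds follow. ∎

### B. A bound for every prevalence

**Theorem 12.** *There is an absolute constant $c>0$ such that, if $q$ is a sufficiently large power of two and $n\ge d\ge q^3$, then $E\le dq^{-c}$.*

*Proof.* If $d>n/2$, reading $\beta$ individuals per test gives $E\le2$. If $n/d\ge q^{\gamma/10}$, apply Theorem 8. So assume $2\le n/d\le q^{\gamma/10}$.

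Process the population in blocks of size $N$. One test gives the count $u$ of a block. Suppose $u\ge1$, and let $b=b(N,u)$. We resolve the block in at most $\beta$ levels, each of which learns a vector of counts from a set $S$ of possibilities. We claim that the levels can be chosen so that

$$\sum_{\text{levels}}\log|S|\le(1-c_0)b \tag{9}$$

for an absolute constant $0<c_0\le1/10$.

*If $u\le2^{-30}N$,* first learn the counts of $M$ equal parts, where $M\in[u,2u)$ is a power of two. Here $\log|S|\le3u$. Then repeatedly halve all groups of count at least two. There are at most $\log(N/u)$ such levels, each with $\log|S|\le0.8u$. The total is at most $0.9u\log(N/u)\le0.9b$.

*If $u>2^{-30}N$,* use one level to learn the counts of $N/2$ disjoint pairs. For $u>N/2$, we have $b\ge N$ and $\log|S|\le0.8N$. For $u\le N/2$, put $z=u/(N-u)\in[2^{-30},1]$. Then $|S|\le(1+z+z^2)^{N/2}z^{-u}$, so

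$$\log|S|\le Nh(u/N)-\frac N2\log(1+z/3).$$

Since $Nh(u/N)\le\min(N,b)$, this proves (9).

Set $\gamma=c_0/3$. The final singleton groups have power-of-two sizes, and their positions enter the stock as bits.

At each level apply Lemma 11. Take $\nu$ to be the law of the count vector for a uniform $u$-subset of the block, conditioned on the earlier counts. Call a block *starved* if the stock has fewer than $N^2$ bits when it starts. A starved block uses no stock, and any other block has enough for all its levels.

By (9), every block takes at most $b/\beta+O(\beta N^{3/4})$ tests. We use this bound up to and including the last starved block. After that block, the stock has at most $N^2+N$ bits.

For each later block, the terms $\log(1/\nu(v))$ and the number of bits added to the stock sum to $\log\binom Nu\le b$. So its net cost plus its added bits is at most $b+O(\beta^2N^{3/4})$. At the end, we read the remaining bits, $\beta$ per test.

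Apply the accounting of (4) to this later part of the run, including its initial stock. Together with (5), this gives

$$E=O(\beta nN^{-1/4}+N^2+\log d)\le dq^{-\gamma/10}$$

for large $q$. Take $c=\gamma/10$. ∎

## VII. ASQGT schemes: a fixed number of thresholds

Now fix any $m\ge2$. The number $q$ need not be a power of two, and constants may depend on $m$. We use one large singleton group to classify many cells as healthy or infected.

For a parameter $0<\pi\le1/(2q)$, assign the *charge* $\log_q(1/\pi)$ to an infected cell and $\log_q(1/(1-\pi))$ to a healthy cell.

**Lemma 13.** *Suppose we have $K$ cells and a singleton group of size $\sigma\ge(2q)^K$, all disjoint. One can read the singleton group and classify at least $K/2$ of the cells. The number of tests is at most $\log_q\sigma+3$ plus the charges of the classified cells.*

*Proof.* Define a distribution $g$ on $[[q]]$ by $g(j)=1/(q(1-\pi))$ for $j<m$. Then $1/(2q)\le g(m)\le1/q\le1/3$. Extend $g$ to strings of length $K$ as a product distribution.

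By Markov's inequality, the strings with at most $K/2$ entries equal to $m$ have probability at least $1/3$. So we can assign such a string to each member of the singleton group, using each string $z$ at most $\lceil3\sigma g(z)\rceil\le4\sigma g(z)$ times.

In test $t$, weight each member of that group by the $t$-th entry of its string. Give weight $m$ to every member of cell $t$.

As an accounting device, take the position $i$ to be uniform and the cells to be independently infected with probability $\pi$. If the string had law $g$, the outcome vector would be uniform. So every outcome vector $y$ has probability at most $4q^{-K}$.

Now read $i$ with a $q$-ary Shannon code for its law given $y$. The total number of tests is at most

$$K+1+\log_q\frac{\Pr[y]}{\Pr[i,y]}\le3+\log_q\frac1{\Pr[i,y]} .$$

Knowing the string $z$ of position $i$ classifies every cell with $z_t<m$. The last logarithm equals $\log_q\sigma$ plus the charges of these cells. This holds for every input. ∎

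Put $\ell=\min\{d,\log(n/d)\}$ and assume that $\ell$ is large. Let $s=q^a$ be the largest power of $q$ with $n/s\ge d\ell^{1/4}$. Divide the population into $M=\lceil n/s\rceil$ cells of size $s$. Set $\pi=d/M=\Theta(\ell^{-1/4})$ and $K=\lceil\sqrt\ell\rceil$. Then $a=\Omega(\ell)$ and $\sqrt s\ge(2q)^K$.

> **Algorithm 2: Masked search with a fixed number of thresholds**
>
> 1. ***Classify.*** While at least $2K$ cells are unclassified, run the following round. Test $K$ of them together. If they are healthy, classify them. Otherwise, find and classify one infected cell by binary search, and apply Lemma 4 to it. If some $s_i\ge\sqrt s$, pad that singleton group to size $\lceil s_i\rceil$ and use it in Lemma 13 with $K$ unclassified cells. Read the other singleton groups. After the last round, test the unclassified cells individually.
>
> 2. ***Descend.*** Call the unresolved infected cells *active*. Let $d'$ be $d$ minus the number of identified infected individuals. Let $f$ be $d'$ minus the number of active cells. Divide each active cell into $q$ equal parts, and test it with weights $0,\dots,m$ on these parts. The outcome names one part.
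>
> 3. ***Verify.*** If $f>0$, divide the active cells into at most $f$ classes of at most $\lceil d/f\rceil$ cells. Test the union of the unnamed parts in each class. By repeated binary search, find all cells with an infected unnamed part, and resolve them by Lemma 4.
>
> 4. ***Update.*** Replace each remaining active cell by its named part. Return to Step 2 until these parts are single individuals.

A cell of count one always names the correct part. If $f=0$, all active cells have count one. So the algorithm is correct.

**Theorem 14.** *For every $m\ge2$ there are $C_m,c_m>0$ such that, whenever $\ell=\min\{d,\log(n/d)\}$ is sufficiently large in terms of $m$,*

$$E\le C_m\,d\,\ell^{-c_m}.$$

*Proof.* Suppose $d-f_0$ of the original cells are infected. Their counts $u$ satisfy $\sum(u-1)\le f_0$. The charges of all cells sum to

$$\frac{Mh(\pi)}\beta-f_0\log_q\frac{1-\pi}\pi. \tag{10}$$

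Consider a round of Step 1 that identifies $u$ infected individuals. It costs at most $ua+O(u+\log K)$ tests plus the charges of the cells it classifies. At most $2M/K$ rounds classify $K/2$ cells or more.

In any other round, $u\ge1$ and all $s_i<\sqrt s$. Lemma 4 then saves at least $a/20$ tests, which reduces the overhead to $O(u-1)$. So the total overhead of Step 1 is

$$O\Big(\frac MK\log K+K+f_0\Big).$$

In Steps 2–4, let the active cells have size $q^t$, and use $d't$ as a potential. The naming tests and class tests of one level number at most $d'$. A cell resolved in Step 3 has count $u\ge2$. It costs $ut+O(u+\log(2d/f))$ tests and lowers $f$ by $u-1$. The potential drops by $d'+(t-1)\sum u$, where the sum is over these cells.

Initially $f\le f_0$. So the tests not paid for by the potential number

$$O\Big(\sum_{f=1}^{f_0}\log\frac{2d}f\Big)=O\Big(f_0\log\frac{2d}{f_0}\Big),$$

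which is read as zero when $f_0=0$. The initial potential and the terms $ua$ of Step 1 sum to $da$.

Next, $\binom nd\ge\binom{M-1}ds^d\ge\frac12\binom Mds^d$. Hence $L\ge da+Mh(\pi)/\beta-O(\log d)$. Combining this with (10), we obtain, for some constant $C$,

$$E\le O(d\ell^{-1/4}\log\ell)+f_0\Big(C\log\frac{2d}{f_0}-\log_q\frac{1-\pi}\pi\Big).$$

The last term is positive only if $f_0\le2d(2\pi)^{1/(C\beta)}$. In that case it is $O(\sqrt{f_0d})=O(d\ell^{-1/(8C\beta)})$. ∎

## VIII. Conclusions

We determined the exponent of the gap to the counting bound for large powers of two $q$, $d\ge q^3$ and $q^\epsilon\le n/d\le q^{1-\epsilon}$. For the same $q$ and $d$, the gap per infected individual is polynomially small in $q$ at every prevalence. For each fixed $m\ge2$, it tends to zero as $d$ and $n/d$ grow.

Several questions remain.

- *Constant prevalence:* for fixed $n/d\ge3$, our bounds on $E/d$ are $q^{-1-o(1)}$ and $q^{-c}$, with a very small $c$. What is the true exponent?
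- *Attaining the counting bound:* the obstruction in Lemma 1 needs more than one infected individual per test. For fixed large $q$ and fixed $n/d\ge q^{1+\epsilon}$, is $E=o(d)$ as $d\to\infty$?
- *Practical schemes:* can comparable bounds be reached with explicit hashes, few rounds, or $d$ much smaller than $q^3$?
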